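# Read and unread measurement records of commuting fields on a critical ground state: A universality theorem for the effective boundary entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shannon entropy of the record of weak measurements on a one-dimensional critical ground state contains a constant $-s_{\rm eff}=-\ln g_{\rm eff}$. We ask whether the record has to be read for this constant to appear. We consider commuting scaling fields of dimension $X<1/2$, measured with a Möbius-covariant short-distance cutoff. We prove, without replicas, that $s_{\rm eff}\in[-\infty,0]$ depends only on the $\sigma$-algebra generated by the measured fields, and that enlarging this algebra cannot raise it. In particular, the von Neumann entropy of the dephased ground state, obtained by discarding the outcomes, has exactly the same constant. For the read record of fields with a common dimension, the constant agrees with that of the strictly local measurement whenever the latter is finite without a cutoff. For the $2k_F$ density of a Luttinger liquid we obtain the exact value $g_{\rm eff}=\sqrt{eK}$ at sufficiently small Luttinger parameter $K$. This is the value known for projective measurements. We bound $g_{\rm eff}$ for all $K<1/2$, and show that the projective value is not attained for $1/e<K<1/2$.

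## I. Introduction

Weak measurement of a scaling field $\varphi$ on a one-dimensional critical ground state is relevant in the renormalization group (RG) sense when the dimension $X$ of $\varphi$ is below $1/2$ [1,2]. On a ring of length $L$, the Shannon entropy of the outcomes then takes the form

$$S(L)=\alpha L-s_{\rm eff}+o(1). \tag{1}$$

Here $s_{\rm eff}=\ln g_{\rm eff}$ is the effective Affleck-Ludwig boundary entropy [2,3]. Patil and Ludwig showed that $s_{\rm eff}\le0$ [4], by applying the gradient formula of Friedan and Konechny [5] in the limit of $R\to1$ replicas. They later extended this "$g_{\rm eff}$ theorem" to flows driven by a change of measurement strength at any fixed point [6]. Numerical tests appear in Ref. [7]. These theorems compare the two ends of a single flow.

In this paper we compare *different* ways of observing the same ground state. Our main question is whether anyone has to read the detectors. If the outcomes are discarded, the state is dephased, and its von Neumann entropy is the entropy of the unread detectors. The two problems have different replica theories. The read record couples all pairs of replicas, through $\sum_{a\ne b}\varphi^{(a)}\varphi^{(b)}$, while the unread record couples them in a ring, through $\sum_a\varphi^{(a)}\varphi^{(a+1)}$. Boundary entropies for the integer Rényi entropies of decohered critical states were studied in Refs. [8,9]. We know of no earlier $g$-theorem for the von Neumann entropy of such states, and of no general relation between its constant and $s_{\rm eff}$.

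We show that the two constants are equal. This follows from a more general statement: $s_{\rm eff}$ is a function $s_{\rm eff}(\mathcal A)$ of the $\sigma$-algebra $\mathcal A$ generated by the measured fields, and

$$\mathcal B\subset\mathcal A\quad\Longrightarrow\quad s_{\rm eff}(\mathcal A)\le s_{\rm eff}(\mathcal B). \tag{2}$$

Taking $\mathcal B$ trivial gives the sign found in Ref. [4].

This freedom in the choice of record also makes exact calculations possible, because an interacting record can be exchanged for a Gaussian one. For a Luttinger liquid with small $K$ we obtain $g_{\rm eff}=\sqrt{eK}$, the value found for projective measurements by Stéphan, Furukawa, Misguich and Pasquier [10]. Khanna, Murciano and Vasseur noted that the $g_{\rm eff}$ theorem suggests a possible intermediate fixed point for $1/e<K<1/2$ (note 69 of Ref. [11]). We prove that in this range the measurement of the $2k_F$ density indeed stops short of the projective one.

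Two earlier ideas guide the proofs. Strong subadditivity was applied to displaced discs by Casini and Huerta in their proof of the $F$-theorem [12]. A renormalized entropy that does not depend on the generating observable, and that obeys a chain rule, was constructed for actions of free groups by Bowen [13]. Our records live on the hyperbolic plane and may be quantum mechanical.

We use neither replicas nor any hypothesis about the infrared fixed point. What we do require is the following.

**Assumptions**

1. The finitely many measured fields commute at equal times. They are therefore random distributions on the unit circle, with configuration $\omega$ drawn from the Born distribution.
2. Their joint law is invariant under $\varphi(x)\to|g'(x)|^X\varphi(gx)$ for every Möbius map $g$ of the circle. Each field has $0\le X<1/2$, and $f\mapsto\varphi(f)$ is continuous from smooth test functions to square-integrable random variables.
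3. The measurement is cut off at short distances in the Möbius-covariant way defined in Sec. II A.

Assumption 3 is a choice of regularization. For read records we show that it reproduces the constant of Ref. [4] whenever that constant can be defined with no cutoff (Theorem 3).

Section II derives a chain rule for $s_{\rm eff}$. Section III deduces the universality theorem, and Sec. IV treats the Luttinger liquid. The longer proofs are in Apps. A–D.

## II. The chain rule for $s_{\rm eff}$

### A. Read and unread records

We regard the circle as the boundary of the Poincaré disc $\mathbb D$ of curvature $-1$. Write $|U|$ for hyperbolic area and $D_r$ for the centered disc of radius $r$. We set $L=2\pi\sinh r$, so that $|D_r|=L-2\pi+o(1)$. For each field define

$$W(z)=\int_0^{2\pi}\frac{dx}{2\pi}\left(\frac{1-|z|^2}{|e^{ix}-z|^2}\right)^{1-X}\varphi(x)=\sum_n\varphi_n\,p_n(\rho)\,e^{in\arg z}, \tag{3}$$

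where $\rho$ is the hyperbolic distance of $z$ from the origin. Thus $W(z)$ is $\varphi$ smeared over a window of width of order $e^{-\rho}$. By Assumption 2, the law of $W$ is invariant under the Möbius maps of $\mathbb D$.

The kernel is positive, and for $X<1/2$ it concentrates at $x=\arg z$ as $\rho\to\infty$. Hence $|p_n|\le p_0$, $p_n/p_0\to1$, and $p_0\sim{\rm const}\times e^{-X\rho}$.

The *read record* of strength $\eta$ in a region $U$ is $\sqrt\eta\,W$ plus unit white noise on $U$. For $U=D_r$ it measures the mode $\varphi_n$ with strength

$$\gamma_n(r)=\eta\int_{D_r}p_n^2\ \sim\ {\rm const}\times\eta L^{1-2X}\qquad(r\to\infty). \tag{4}$$

The constant does not depend on $n$. This is the behavior of a uniform local measurement on a ring of $L$ cutoff lengths. The mutual information between $\omega$ and the outcomes is the Shannon entropy of the record minus that of the noise.

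The *unread record* is the probe before it is measured. It is a bosonic field on $U$, in the coherent state of amplitude $\sqrt\eta\,W/2$. Homodyne detection turns it into the read record. Tracing it out multiplies the density matrix of the system by

$$\exp\Big[-\frac\eta8\int_U|W(\omega)-W(\omega')|^2\Big]. \tag{5}$$

The probe is pure given $\omega$, and so is the joint state of system and probe. Therefore the mutual (Holevo) information between $\omega$ and the probe equals the von Neumann entropy of the dephased ground state.

More generally, a *record* $A$ assigns to each bounded Borel set $U\subset\mathbb D$ a classical or quantum system $A_U$ whose state is determined by $\omega$. We require three properties.

- **(R1)** For disjoint $U$ and $V$, the system $A_{U\cup V}$ consists of $A_U$ and $A_V$, in a product state given $\omega$.
- **(R2)** The joint state of $\omega$ and the record is Möbius invariant.
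- **(R3)** For each $R$ there is a constant $C_R$ with $I(\omega;A_U)\le C_R|U|^{3/4}$ for all $U\subset D_R$.

Different records are taken to be independent given $\omega$, so a pair of records is again a record.

Both examples satisfy (R1) and (R2). The read record satisfies (R3) because its information is at most $\frac\eta2|U|\,\mathbb E|W|^2$.

For the unread record it suffices, by subadditivity, to treat one real field. A bosonic state with one-body density matrix $N$ has entropy at most

$${\rm Tr}[(1+N)\ln(1+N)-N\ln N]\le C\,{\rm Tr}N^{3/4}.$$

Here $N$ is a sum of rank-one operators $N_n$ with ${\rm Tr}N_n=\frac\eta4\mathbb E|\varphi_n|^2\int_Up_n^2$. We have ${\rm Tr}N^{3/4}\le\sum_n({\rm Tr}N_n)^{3/4}$. Since $\mathbb E|\varphi_n|^2$ grows at most polynomially in $n$, while $\sup_{D_R}|p_n|$ decays exponentially, (R3) follows.

A $\sigma$-algebra is *invariant* if the Möbius maps carry it onto itself. A record *reveals* the invariant $\sigma$-algebra $\mathcal A$ if two conditions hold:

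- its state depends on $\omega$ only through $\mathcal A$;
- it is, or can be measured region by region to give, a classical record whose outcomes on all of $\mathbb D$ determine $\mathcal A$.

By Eq. (4), $\gamma_n(r)\to\infty$. Hence the read and the unread record both reveal the $\sigma$-algebra generated by the measured fields.

### B. A comparison inequality

We allow side information, given by an invariant $\sigma$-algebra $\mathcal F$. For parts $E$ and $Z$ of the records, let

$$\Delta(E|Z)=I(\omega;EZ|\mathcal F)-I(\omega;Z|\mathcal F)$$

be the information gained by adding $E$ to $Z$. If the parts are disjoint, (R1) gives

$$\Delta(E|Z)=I(\omega;E|\mathcal F)-I(E;Z|\mathcal F). \tag{6}$$

Mutual information is monotone in each argument, which is a form of strong subadditivity [14]. Together with (R3), this gives the following property.

**(P)** The gain $\Delta(E|Z)$ is nonnegative. It is nondecreasing and subadditive in $E$, nonincreasing in $Z$, and at most $C_R|E|^{3/4}$ for $E\subset D_R$.

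For two records put $S(a,b)=I(\omega;A_{D_a}B_{D_b}|\mathcal F)$, and write $S(a,\varnothing)$ when $B$ is absent.

**Lemma 1.** *The function $S$ is absolutely continuous in $a$, with $\partial_aS(a,b)=2\pi\sinh a\;e(a,b)$. The function $e(a,\varnothing)$ is nonincreasing. For every $b$, every $t>0$ and almost every $a$,*

$$0\le e(a+t,b+t)\le e(a,b)\le e(a,\varnothing). \tag{7}$$

The reason is geometric. A disc of radius $a$ can be moved so as to touch the boundary of $D_{a+t}$ from the inside, and the same motion takes $D_b$ into $D_{b+t}$. At the point of contact the larger discs already contain more data, so new data are worth less. The proof is in App. A. It uses only (P) and Möbius invariance.

### C. The chain rule

Let $[A]$ denote what is learned from $A$ on all of $\mathbb D$. If $A$ reveals $\mathcal A$, we set $[A]=\mathcal A$. For any other classical record, $[A]$ is the $\sigma$-algebra of its outcomes, adjoined to the probability space.

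**Theorem 1.** *For every record $A$, the entropy $S(r)=I(\omega;A_{D_r}|\mathcal F)$ is a concave function of the area $|D_r|$. It has the form of Eq. (1), with $0\le\alpha<\infty$ and a constant*

$$-\infty\le s_{\rm eff}(A|\mathcal F)\le2\pi\alpha. \tag{8}$$

*If $A$ is classical or reveals a $\sigma$-algebra, then for every record $B$*

$$\boxed{s_{\rm eff}(A,B|\mathcal F)=s_{\rm eff}(A|\mathcal F)+s_{\rm eff}(B|\mathcal F\vee[A])} \tag{9}$$

The value $-\infty$ means that $S-\alpha L$ diverges. We omit $\mathcal F$ from the notation when it is trivial.

*Proof.* By Lemma 1, $dS/d|D_r|=e(r,\varnothing)$ decreases to a limit $\alpha$. Thus

$$S(r)=\alpha|D_r|+\mathcal E(r), \tag{10}$$

with $\mathcal E$ nonnegative and nondecreasing. This gives Eqs. (1) and (8), with $s_{\rm eff}=2\pi\alpha-\mathcal E(\infty)$.

To remove the extensive term, define

$$T(a,b)=2S(a,b)-S(a+\ln2,\,b+\ln2).$$

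We have $2\sinh a-\sinh(a+\ln2)=-\frac34e^{-a}$. So Eq. (7) gives, for $a\ge2$,

$$\partial_aT\ge-\tfrac{3\pi}2e^{-a}e(a,b)\ge-Ce^{-a},$$

with $C$ independent of $b$. The same holds with the two records exchanged. Hence $T-Ce^{-a}-Ce^{-b}$ is nondecreasing in each variable on $[2,\infty)^2$. In particular, $T$ has a limit in $(-\infty,\infty]$ as $a,b\to\infty$, *in any order*.

For a single record, iterating the definition of $T$ and using $e^{-r}S(r)\to\pi\alpha$ gives

$$S(r)-\pi\alpha e^r=\sum_{k\ge0}2^{-k-1}\,T(r+k\ln2).$$

So $T(r)\to-s_{\rm eff}$. Applied to the pair $(A,B)$, this shows that the limit of $T(a,b)$ is $-s_{\rm eff}(A,B|\mathcal F)$.

We now compute the same limit by sending $a\to\infty$ first. Put $E=B_{D_b}$. We claim that

$$I(E;A_{D_a}|\mathcal F)\longrightarrow I(E;[A]\,|\mathcal F).$$

The left side never exceeds the right side, by data processing. Replacing $A$ by its classical outcomes can only lower the left side. The claim then follows from martingale convergence and the lower semicontinuity of relative entropy [14].

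By Eq. (6), $S(a,b)-S(a,\varnothing)$ therefore tends to $I(\omega;B_{D_b}|\mathcal F\vee[A])$. So $\lim_aT(a,b)$ equals $-s_{\rm eff}(A|\mathcal F)$ plus the function $T(b)$ of the record $B$ given $\mathcal F\vee[A]$. Letting $b\to\infty$ proves Eq. (9). ∎

## III. The universality theorem

**Theorem 2.** *(a) All records that reveal the same invariant $\sigma$-algebra $\mathcal A$ have the same constant, which we denote by $s_{\rm eff}(\mathcal A|\mathcal F)$.*

*(b) Let $\mathcal A$ and $\mathcal B$ be generated by fields satisfying Assumptions 1 and 2. Then $s_{\rm eff}(\mathcal A|\mathcal F)\le0$. If $\mathcal B\subset\mathcal F\vee\mathcal A$, then*

$$s_{\rm eff}(\mathcal A|\mathcal F)=s_{\rm eff}(\mathcal B|\mathcal F)+s_{\rm eff}(\mathcal A|\mathcal F\vee\mathcal B)\le s_{\rm eff}(\mathcal B|\mathcal F). \tag{11}$$

*Proof.* Let $A$ and $B$ reveal $\mathcal A$ and $\mathcal B\subset\mathcal F\vee\mathcal A$. Given $\mathcal F\vee\mathcal A$, the record $B$ carries no information. Applying Eq. (9) in both orders gives

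$$s_{\rm eff}(A|\mathcal F)=s_{\rm eff}(A,B|\mathcal F)=s_{\rm eff}(B|\mathcal F)+s_{\rm eff}(A|\mathcal F\vee\mathcal B).$$

If $\mathcal A=\mathcal B$, the last term vanishes, which proves (a). In general this is the equality in Eq. (11).

For the read record of strength $\eta$ we have $\alpha\le\frac\eta2\mathbb E|W|^2$. By Eq. (8), $s_{\rm eff}(\mathcal A|\mathcal F)\le\pi\eta\,\mathbb E|W|^2$. The left side is independent of $\eta$ by (a), so we may let $\eta\to0$. This proves the sign for every $\mathcal F$, and hence the inequality in Eq. (11). ∎

The question of Sec. I is now answered. For any strength $\eta>0$, the ground state dephased by Eq. (5) on $D_r$ has von Neumann entropy

$$\boxed{S_{\rm vN}(L)=\alpha'L-s_{\rm eff}(\mathcal A)+o(1),\qquad s_{\rm eff}(\mathcal A)\le0} \tag{12}$$

The constant is the one in the Shannon entropy of the read record. Moreover, $S_{\rm vN}$ is concave in $|D_r|$ at every size. We note three further consequences.

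*Several fields.* The constant does not depend on the ratios of the positive strengths with which different fields are measured. Adding a field cannot raise it. Adding a field that is a function of those already measured leaves it unchanged.

*Partial reading.* Suppose that fields generating $\mathcal A$ are read and fields generating $\mathcal B$ are left unread. The Born-averaged von Neumann entropy of the resulting state is $S(r,r)-S(r,\varnothing)$. If $s_{\rm eff}(\mathcal A)$ is finite, this entropy equals $\alpha''L-s_{\rm eff}(\mathcal B|\mathcal A)+o(1)$. For inefficient detectors $\mathcal B=\mathcal A$, so the constant term vanishes at every nonzero efficiency.

*Long-range order.* Suppose that $\mathcal B\subset\mathcal A$, and that knowing $\mathcal B$ leaves exactly $n$ equally likely configurations of the fields generating $\mathcal A$. The conditional entropy then tends to $\ln n$, so $g_{\rm eff}(\mathcal A)=g_{\rm eff}(\mathcal B)/n$. This is impossible if $g_{\rm eff}(\mathcal A)>1/n$.

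It remains to relate our cutoff to the definition in Ref. [4]. Take one field, possibly with several components of the same dimension, and put $y=1-2X$. The strictly local record $Y^\gamma$ is $\sqrt\gamma\,\varphi$ plus white noise on the circle with measure $dx/2\pi$. Here $\gamma$ is proportional to $L^y$ at fixed measurement strength.

Let $\mathcal D(\gamma)$ be the relative entropy of the law of $Y^\gamma$ with respect to the law of the noise. The $R$th moment of the likelihood ratio is the defect partition function $z_R$ of Ref. [4]. Thus $-\mathcal D=-d\ln z_R/dR|_{R=1}$ is the Shannon entropy considered there.

**Theorem 3.** *Suppose that $\mathcal D(\gamma)<\infty$ for all $\gamma$. Then the limit*

$$w(\gamma)=\lim_{t\to\infty}\big[e^{-t}\mathcal D(e^{yt}\gamma)-\mathcal D(\gamma)\big]$$

*exists in $[0,\infty]$, and $w(\gamma)\to-s_{\rm eff}(\mathcal A)$ as $\gamma\to\infty$. In particular, if $s_{\rm eff}(\mathcal A)$ is finite, then $-\mathcal D(\gamma L^y)$ has the form of Eq. (1) with this constant.*

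The proof is in App. B. By Jensen's inequality, the hypothesis holds whenever $z_2$ converges with no cutoff, which requires $X<1/4$.

## IV. The Luttinger liquid

The ground state of a Luttinger liquid with parameter $K$ is described by the boundary values of the harmonic function

$$h(z)=\theta+\sum_{n\ge1}\sqrt{2K/n}\;{\rm Re}\big[(a_n-ib_n)z^n\big]. \tag{13}$$

Here $a_n,b_n$ are independent standard Gaussians, and $\theta$ is independent and uniform modulo $2\pi$. The law of $h$ modulo $2\pi$ is Möbius invariant.

The smooth part of the density is proportional to $\partial_xh$. The amplitude of its $2k_F$ part is

$$\Phi=\lim_{|z|\to1}(1-|z|^2)^{-K}e^{ih(z)}.$$

For $K<1/2$ this is the imaginary multiplicative chaos [15]. It satisfies Assumptions 1 and 2 with $X=K$. Measuring both of its components gives the replica interaction $\cos(h^{(a)}-h^{(b)})$ of Ref. [1]. We write $\mathcal A_K=\sigma(\Phi)$ and $s_{\rm eff}(K)=s_{\rm eff}(\mathcal A_K)$.

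Let $\mu_n$ be the mean-square error in estimating $a_n$ from $\Phi$. By rotation invariance, $b_n$ has the same error, and the errors of different modes are uncorrelated. The error in the one-form $dh$ is Möbius invariant in law. Hence its mean-square hyperbolic norm, which is proportional to

$$(1-|z|^2)^2\sum_nn\mu_n|z|^{2n-2},$$

is constant. It follows that $\mu_n=\mu(K)$ for all $n$.

Thus $\mu$ is the fraction of the smooth density fluctuations that survives the measurement. A projective measurement of the density leaves none. The function $\mu(K)$ is measurable, being an infimum of continuous functions: it suffices to use bounded continuous estimators built from finitely many modes of $\Phi$.

**Theorem 4.** *Let $0<K<1/2$.*

*(a) If $\mu(K)=0$, then*

$$\boxed{g_{\rm eff}(K)=\sqrt{eK}} \tag{14}$$

*(b) There is $K_0>0$ such that $\mu(K)=0$ for all $K\le K_0$.*

*(c) The function $g_{\rm eff}(K)$ is nondecreasing, and*

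$$0<\sqrt{eK}\,\exp\Big[-\int_0^K\frac{\mu(k)}{2k}\,dk\Big]\le g_{\rm eff}(K)\le1. \tag{15}$$

By Theorem 2, these statements hold for both read and unread records. Part (a) is proved in App. C, by exchanging the record of $\Phi$ for a Gaussian record of $h$. Part (b), which supplies its hypothesis, is proved in App. D.

*Proof of (c).* The upper bound is Theorem 2. Let $A$ be the read record of $\Phi$. Let $B$ be the classical record $\sqrt\eta\,dh$ plus white noise, and put $\lambda=2\pi K\eta$ and $\varepsilon=-2\ln\tanh(r/2)$. Note that $1/\varepsilon=e^r/4+o(1)$.

On $D_r$, the record $B$ measures $a_n$ and $b_n$ with strength $\lambda e^{-n\varepsilon}$. By the Euler-Maclaurin formula its entropy is

$$\sum_{n\ge1}\ln(1+\lambda e^{-n\varepsilon})=\frac{\rm const}\varepsilon-\frac12\ln(1+\lambda)+o(1).$$

So $s_{\rm eff}(B)=\frac12\ln(1+\lambda)$. Given $\Phi$, the entropy of $B$ is at most $\mu\lambda\sum_ne^{-n\varepsilon}=\mu\lambda|D_r|/4\pi$. By Eq. (8), $s_{\rm eff}(B|\mathcal A_K)\le\mu\lambda/2$.

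On all of $\mathbb D$, the record $B$ measures every mode with strength $\lambda$. Let $\psi$ be the posterior mean of $h-\theta$, plus an independent uniform constant modulo $2\pi$. Let $\mathcal F$ be generated by $[B]$ and $\psi$. This $\sigma$-algebra is invariant, and the added constant changes no conditional information.

The field $h'=h-\psi$ is independent of $\mathcal F$. It has the form of Eq. (13) with $K'=K/(1+\lambda)$. Let $\Phi'$ be its chaos. Then $\Phi$ is the $L^2$ limit of $\Phi'$ times the normalized exponentials of the Fourier truncations of $i\psi$. So $\mathcal A_K\subset\mathcal F\vee\sigma(\Phi')$, and Eq. (11) gives $s_{\rm eff}(\mathcal A_K|\mathcal F)\ge s_{\rm eff}(K')$.

The chain rule in both orders reads

$$s_{\rm eff}(K)+s_{\rm eff}(B|\mathcal A_K)=s_{\rm eff}(B)+s_{\rm eff}(\mathcal A_K|\mathcal F).$$

Therefore, for all $K'<K$,

$$s_{\rm eff}(K)\ge s_{\rm eff}(K')+\frac12\ln\frac K{K'}-\frac{\mu(K)}2\Big(\frac K{K'}-1\Big).$$

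By (a) and (b), $s_{\rm eff}$ is finite at $K_0$ and below, and hence everywhere. Using $\mu\le1$ on a fine subdivision of $[K',K]$ shows that $s_{\rm eff}$ is nondecreasing. Wherever it is differentiable, its derivative is at least $(1-\mu)/2K$. The increment of a nondecreasing function is at least the integral of its derivative. Integrating from $K_0$ gives Eq. (15). ∎

Equation (14) agrees with the constant $\ln\mathcal R-\frac12$ in the projective Shannon entropy of Ref. [10], where the compactification radius is $\mathcal R=K^{-1/2}$. For $K>1/e$ this value would violate $g_{\rm eff}\le1$, so (a) forces $\mu>0$. Also $\mu<1$, because $a_1$ is correlated with $\Phi(x)\overline{\Phi(x')}$. Letting $K\to1/2$ in Eq. (15) as well, we obtain

$$0<\mu(K)<1\quad\text{for }\ \frac1e<K<\frac12,\qquad\qquad\int_0^{1/2}\mu(K)\,\frac{dK}K\ge1-\ln2. \tag{16}$$

In this range even noiseless knowledge of $\Phi$ leaves a fixed fraction of the smooth density fluctuations undetermined at every wavelength. For the continuum record of $\Phi$, this establishes the possibility raised in Ref. [11]. The simulations there found no such effect at $K=0.385$. Equation (16) does not say how large $\mu$ is at that point.

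## V. Discussion and Outlook

For commuting relevant fields and a Möbius-covariant cutoff, $s_{\rm eff}$ is determined by what the record reveals. Theorem 2 gives a $g$-theorem for the von Neumann entropy under dephasing, and identifies its constant with that of the measurement problem. In replica language, the ring coupling and the all-pairs coupling have the same effective boundary entropy at $R\to1$. We have not shown that they reach the same fixed point.

Several questions remain open.

- Theorem 3 removes the cutoff only for read records with finite $\mathcal D$. We have not proved that lattice regularizations give the same constant.
- We have proved that $s_{\rm eff}$ is finite for the Luttinger liquid, but not for a general critical state.
- We have not optimized $K_0$, nor computed $g_{\rm eff}(K)$ where $\mu>0$.
- The argument does not cover noncommuting fields or the effective central charge $c_{\rm eff}$. The latter multiplies a term that grows with $r$, so the exchange of limits in Theorem 1 would need a quantitative replacement.

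## Appendix A: Proof of Lemma 1

Fix $t>0$ and put $\kappa=\sinh(a+t)/\sinh a$. We first show that, as $\delta\to0$,

$$S(a+t+\delta,b+t)-S(a+t,b+t)\le\kappa\,[S(a+\delta,b)-S(a,b)]+O(\delta^{9/8}). \tag{A1}$$

The error is uniform for $a$ in compact subsets of $(0,\infty)$. The same proof applies when $B$ is absent.

**Geometry.** Center the smaller discs at $o$ and the larger discs at $o'$, a distance $t$ away. Let $(\rho,\vartheta)$ and $(\rho',\vartheta')$ be polar coordinates about these points, with both angles measured from the direction leading from $o'$ through $o$. Then

$$\cosh\rho'=\cosh(\rho+t)-\sinh\rho\,\sinh t\,(1-\cos\vartheta),\qquad\sinh\rho'\sin\vartheta'=\sinh\rho\,\sin\vartheta.$$

In particular, $\{\rho<b\}\subset\{\rho'<b+t\}$. Define the annuli

$$\mathcal N=\{a\le\rho<a+\delta\},\qquad\mathcal N'=\{a+t\le\rho'<a+t+\delta\}.$$

We write $\mathcal N[\cdot,\cdot)$ and $\mathcal N'[\cdot,\cdot)$ for their sectors in $\vartheta$ and $\vartheta'$, respectively.

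A point with $\rho<a+\delta$ and $\rho'\ge a+t$ lies in both annuli. Its two angles have the same sign and are smaller in modulus than some $\tau=O(\sqrt\delta)$. Consequently

$$\Pi:=\{\rho<a\}\cup\mathcal N[\tau,2\pi)\ \subset\ \Pi':=\{\rho'<a+t\}\cup\mathcal N'[-\tau,0).$$

Next consider the slivers $\Sigma=\mathcal N[0,\kappa\beta)$ and $\Sigma'=\mathcal N'[0,\beta)$, with $\beta\to0$ at fixed $\delta$. On $\Sigma'$ we have

$$\rho'-t\le\rho\le\rho'-t+O(\beta^2),\qquad\sinh\rho'/\sinh\rho\le\kappa.$$

The second bound gives $0\le\vartheta\le\kappa\beta+O(\beta^3)$. Thus $|\Sigma'\setminus\Sigma|=O(\beta^3)$.

**Entropy.** Let $\Delta_0$ be the gain from $A_\Sigma$, given $A_\Pi$ and $B$ on the smaller disc. Let $\Delta_0'$ be the gain from $A_{\Sigma'}$, given $A_{\Pi'}$ and $B$ on the larger disc. By (P),

$$\Delta_0'\le\Delta_0+O(\beta^{9/4}).$$

Fill $\mathcal N'$ by first adding $\mathcal N'[-\tau,0)$, which gains $O((\tau\delta)^{3/4})=O(\delta^{9/8})$. Then add rotated copies of $\Sigma'$ counterclockwise. Each is conditioned on a set containing the correspondingly rotated $\Pi'$. So the left side of Eq. (A1) is at most

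$$\lceil(2\pi-\tau)/\beta\rceil\,\Delta_0'+O(\delta^{9/8}).$$

Fill $\mathcal N$ counterclockwise with rotated copies of $\Sigma$. Each of the first $\lfloor(2\pi-\tau)/\kappa\beta\rfloor$ copies is conditioned on a subset of the rotated $\Pi$, and so gains at least $\Delta_0$. Comparing the two counts and letting $\beta\to0$ proves Eq. (A1).

**Conclusion.** By (P), $S$ is continuous and nondecreasing in $a$. For a compact interval $J\subset(0,\infty)$ define

$$\nu_b(J)=\int_J\frac{d_aS(a,b)}{2\pi\sinh a}.$$

Divide Eq. (A1) by $2\pi\sinh(a+t)$ and sum over a partition of $J$ of mesh $\delta$. The total error is $O(\delta^{1/8})$, so

$$\nu_{b+t}(J+t)\le\nu_b(J),\qquad\nu_\varnothing(J+t)\le\nu_\varnothing(J).$$

The second inequality says that $\nu_\varnothing$ has a concave distribution function, and hence a nonincreasing density. By (P), $\nu_b\le\nu_\varnothing$, so $\nu_b$ also has a density. Equation (7) follows. ∎

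## Appendix B: Proof of Theorem 3

Let $Z_r$ be the read record on $D_r$, with entropy $S(r)$. Define

$$\mathcal D(\gamma,r)=\mathcal D(\gamma)+I(Y^\gamma;Z_r).$$

This quantity is finite. It is the averaged relative entropy, with respect to the noise, of the law of $Y^\gamma$ given $Z_r$.

We use the identity of Guo, Shamai and Verdú [16]: the derivative of the information in a Gaussian channel with respect to its strength is half the minimum mean-square error. Apply it to finitely many modes and use monotone convergence. This gives

$$\mathcal D(\gamma,r)=\frac12\int_0^\gamma M(\gamma',r)\,d\gamma',\qquad M(\gamma,r)=\mathbb E\,\big\|\mathbb E[\varphi|Y^\gamma,Z_r]\big\|_{L^2}^2.$$

The function $M$ is nondecreasing in $\gamma$, and hence finite. So the posterior mean is a function. By rotation invariance, its mean square equals $M$ at almost every point.

**Comparison.** Take a Möbius map $g$ with $\max|g'|=e^t$. It moves the origin a distance $t$. It transforms the data into a local record of strength $|g'(x)|^y\gamma$ and a read record on a disc contained in $D_{r+t}$. The transformed posterior mean has mean square $|g'(x)|^{2X}M(\gamma,r)$.

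These data can be produced from $(Y^{e^{yt}\gamma},Z_{r+t})$ by adding noise and discarding outcomes. Conditional Jensen's inequality at points near the maximum of $|g'|$ therefore gives

$$M(e^{yt}\gamma,r+t)\ge e^{2Xt}M(\gamma,r).$$

Integrating in $\gamma$ and using $y+2X=1$, we find

$$e^{-t}\mathcal D(e^{yt}\gamma,r+t)\ge\mathcal D(\gamma,r). \tag{B1}$$

The same inequality holds without $Z_r$. It shows that the bracket defining $w$ is nonnegative and nondecreasing in $t$, so $w$ exists.

**Lower bound.** Since $I(Y^{e^{yt}\gamma};Z_{r+t})\le S(r+t)$, letting $t\to\infty$ in Eq. (B1) gives

$$w(\gamma)\ge I(Y^\gamma;Z_r)-\pi\alpha e^r.$$

As $\gamma\to\infty$ the first term tends to $S(r)$. Letting $r\to\infty$ afterwards gives $\liminf_{\gamma\to\infty} w(\gamma)\ge-s_{\rm eff}$.

**Upper bound.** Put $v=\mathbb E|W|^2$. Let $\mathcal D[\gamma_n]$ denote the relative entropy when mode $n$ is measured with strength $\gamma_n$. Then $S(r)=\frac{\eta v}2|D_r|-\mathcal D[\gamma_n(r)]$.

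We use Eq. (10), together with $\mathcal E(r)\le2\pi\alpha-s_{\rm eff}$, $\alpha\le\eta v/2$ and $e^{-t}|D_{r+t}|-|D_r|\le2\pi$. These give

$$e^{-t}\mathcal D[\gamma_n(r+t)]-\mathcal D[\gamma_n(r)]\le-s_{\rm eff}+\pi\eta v. \tag{B2}$$

By Theorem 2, $s_{\rm eff}$ does not depend on $\eta$. Send $r\to\infty$ and $\eta\to0$ with $\gamma_0(r)=\gamma$ fixed. Then $\gamma_n(r)\to\gamma$ and $\gamma_n(r+t)\to e^{yt}\gamma$ for each $n$, and all these strengths stay below a common bound $\bar\gamma$.

Let $m_n$ be the posterior mean of mode $n$ at uniform strength $\bar\gamma$. The identity of Ref. [16] gives

$$|\mathcal D[\gamma_n]-\mathcal D[\gamma_n']|\le\tfrac12\sum_n|\gamma_n-\gamma_n'|\,\mathbb E|m_n|^2,\qquad\sum_n\mathbb E|m_n|^2<\infty.$$

Dominated convergence in Eq. (B2) now yields $w(\gamma)\le-s_{\rm eff}$ for every $\gamma$.

Finally, if $w$ is finite, its definition gives $-\mathcal D(\gamma L^y)=-[\mathcal D(\gamma)+w(\gamma)]L+w(\gamma L^y)$. This is the last assertion of the theorem. ∎

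## Appendix C: Proof of Theorem 4(a)

If $\mu=0$, then $\Phi$ determines every $a_n$ and $b_n$. It also determines $\theta$, because $\Phi$ is $e^{i\theta}$ times a function of the other variables and is almost surely nonzero. Indeed, $\{\Phi=0\}$ is a tail event whose probability is less than one. So $\Phi$ determines $h$ modulo $2\pi$.

### 1. A Gaussian record of the compact field

Let $H_V$ be $h$ plus unit white noise on $V$, considered modulo the addition of $2\pi$ to all outcomes at once. This identification violates (R1), so we verify (P) directly.

Let $\ell(|V|)$ be the entropy of a centered Gaussian variable of variance $1/|V|$, given its value modulo $2\pi$. It tends to zero as $|V|\to\infty$. With $A$ the read record of $\Phi$, define the Möbius-invariant function

$$S(U,V)=I(h;A_UH_V)-\ell(|V|),\qquad|V|\ge1.$$

Let $\bar Y_V$ be the mean outcome on $V$, and $\bar\xi_V$ the mean noise. The function $u=h-\bar Y_V$ is unaffected by the identification. Adding a disjoint set $E$ to $V$ supplies exactly the data $Z$, equal to $u$ plus fresh noise on $E$. Writing $\mathcal G$ for the old data, we have

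$$I(u;Z|\mathcal G)=I(h;Z|\mathcal G)+I(\bar\xi_V;Z|h,\mathcal G).$$

Given $h$, the data on $V$ fix the noise up to a common multiple of $2\pi$. The entropy of that multiple is $\ell(|V|)$, since the mean noise is independent of the centered noise. So the last term equals $\ell(|V|)-\ell(|V\cup E|)$, and

$$S(U,V\cup E)-S(U,V)=I(u;Z|\mathcal G)=I(u;Z)-I(\mathcal G;Z).$$

This gain is nonnegative. It is at most $\frac12\int_E\mathbb Eu^2\le C_R|E|$ for $V,E\subset D_R$. It cannot increase when $U$ or $V$ is enlarged, because the accompanying change in $u$ is known from the data. Gains from enlarging $U$ obey Eq. (6) as before.

Thus (P) holds whenever $|V|\ge1$, and App. A applies to discs of radius at least $1$. As in Theorem 1, $T(a,b)$ has a limit that is independent of the order in which $a,b\to\infty$.

On all of $\mathbb D$, each of $A$ and $H$ determines $h$ modulo $2\pi$. Sending $a\to\infty$ first, we have $S(a,b)-S(a,\varnothing)\to-\ell(|D_b|)$, so the limit of $T$ is $-s_{\rm eff}(K)$. Sending $b\to\infty$ first, the limit is the constant term of $S_H(r)=S(\varnothing,D_r)$.

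### 2. The constant term

Put $\varepsilon=-2\ln\tanh(r/2)$ as before, so that $|D_r|=4\pi/(e^\varepsilon-1)$. The modes in Eq. (13) are orthogonal on $D_r$. Hence

$$S_H(r)=\frac12\ln\frac{2\pi|D_r|}e+\sum_{n\ge1}\ln(1+s_n),\qquad s_n=\frac{4\pi K}n\int_\varepsilon^\infty\frac{e^{-nx}\,dx}{4\sinh^2(x/2)}.$$

The first term comes from $\theta$.

Replacing $4\sinh^2(x/2)$ by $x^2$ changes $s_n$ by $O(n^{-2})$. Since each $s_n$ tends to infinity, this changes the sum by $o(1)$. The sum becomes $\sum_nf(n\varepsilon)$, where

$$f(x)=\ln\Big(1+4\pi K\int_x^\infty e^{-x'}\frac{dx'}{x'^2}\Big)=-\ln(1-e^{-x})+f_1(x).$$

The function $f_1$ decays exponentially, has an integrable derivative, and satisfies $f_1(0)=\ln4\pi K$. The Euler-Maclaurin formula and the standard asymptotics of Euler's product give

$$\sum_{n\ge1}f_1(n\varepsilon)=\frac1\varepsilon\int_0^\infty f_1-\frac12\ln4\pi K+o(1),$$

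$$-\sum_{n\ge1}\ln(1-e^{-n\varepsilon})=\frac{\pi^2}{6\varepsilon}+\frac12\ln\frac\varepsilon{2\pi}+o(1).$$

Since $1/\varepsilon=L/4\pi+o(1)$, the constant term of $S_H$ is

$$\frac12\ln\Big(\frac{8\pi^2}{e\varepsilon}\cdot\frac1{4\pi K}\cdot\frac\varepsilon{2\pi}\Big)=-\frac12\ln(eK).\qquad∎$$

## Appendix D: Proof of Theorem 4(b)

Aru and Junnila proved that imaginary chaos determines the gradient of its Gaussian field in two and more dimensions [17]. Their method does not apply on the circle. We use a contour argument for two conditionally independent copies, an idea used on the square lattice by Garban and Sepúlveda [18]. Throughout, $K\le1/4$, and $C,c$ are positive constants independent of $K$.

### 1. Local phase estimates

Let $h_k$ be the boundary field truncated to $n\le2^k$, and put $v_k=\sum_{n\le2^k}1/n$. The martingale $\Phi_k=e^{Kv_k+ih_k}$ converges to $\Phi$ in $L^2$ against bounded test functions.

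For $k\ge2$, divide the circle into $2^k$ equal arcs $Q$, and write $\langle\cdot\rangle_Q$ for the mean over $Q$. Define

$$u_Q=\langle h_k\rangle_Q,\qquad\zeta_Q=e^{-Kv_k}\langle\Phi-\Phi_k\rangle_Q,$$

$$R_Q^2=(2\pi2^{-k})^2\langle(\partial_xh_k)^2\rangle_Q+\langle(h_k-h_{k-1})^2\rangle_Q+|\zeta_Q|^2.$$

Join each arc to its two neighbors at the same level and to its two halves. This gives a planar graph with degrees at most $5$, whose faces have at most $4$ sides. The oscillation of $h_k$ on $Q$ is at most $R_Q$. Therefore

$$\big|e^{-Kv_k}\langle\Phi\rangle_Q-e^{iu_Q}\big|\le2R_Q,\qquad|u_Q-u_{Q'}|\le R_Q+R_{Q'}\quad\text{for adjacent }Q,Q'. \tag{D1}$$

We claim that, for small $K$ and any set $\mathcal S$ of $m$ arcs,

$$\mathbb P\big(R_Q>\tfrac1{10}\text{ for all }Q\in\mathcal S\big)\le(Ce^{-c/K})^m. \tag{D2}$$

On this event, either the first two terms of $R_Q^2$ together, or the last term, exceed $1/200$ for at least half of the arcs. It suffices to bound these two possibilities separately for an arbitrary set of $m$ arcs.

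*The Gaussian terms.* Let $N^2$ be their sum over $\mathcal S$. Then $\mathbb EN^2\le CKm$. Extending the sum to all arcs shows that $N^2\le CK\sum_n(a_n^2+b_n^2)$. Thus $N$ is a seminorm of the Gaussian coefficients, with Lipschitz constant at most $\sqrt{CK}$. Gaussian concentration gives $\mathbb P(N^2\ge m/200)\le e^{-cm/K}$ for small $K$.

*The last term.* Consider $Z={\rm Re}\sum_{Q\in\mathcal S}c_Q\zeta_Q$ with $|c_Q|=1$. Switch on the modes $2^l<n\le2^{l+1}$ by Brownian motions during the time $l\le t\le l+1$. Then $d\Phi_t=i\Phi_t\,dh_t$ and $|\Phi_t|\le C2^{Kl}$. So $Z$ is the final value of a martingale with $dZ=\int F_t\,dh_t\,dx$, where

$$|F_t|\le C\sum_{Q\in\mathcal S,\ k_Q\le l}2^{K(l-k_Q)}\,2^{k_Q}\,\mathbf 1_Q$$

and $k_Q$ is the level of $Q$.

Each point lies in only one arc per level, and the weights grow geometrically with the level. So the square of this sum is at most $C$ times the sum of the squares. The covariance operator of $dh_t$ has norm at most $CK2^{-l}dt$. Hence the total quadratic variation is at most

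$$CK\sum_{Q\in\mathcal S}\ \sum_{l\ge k_Q}2^{-(1-2K)(l-k_Q)}\le CKm.$$

The exponential martingale inequality gives $\mathbb P(Z\ge m/20)\le e^{-cm/K}$. If $|\zeta_Q|^2>1/200$ for all $Q\in\mathcal S$, then $Z\ge m/20$ for one of the $4^m$ choices $c_Q\in\{\pm1,\pm i\}$.

This proves Eq. (D2). The same estimates give $\mathbb ER_Q^2\le CK$.

### 2. Contours

Let $h$ and $\tilde h$ be conditionally independent samples given $\Phi$, with $\theta,\tilde\theta\in[0,2\pi)$. Let $n_Q$ be the integer nearest to $(u_Q-\tilde u_Q)/2\pi$. Call an edge *bad* if $R_Q$ or $\tilde R_Q$ exceeds $1/10$ at one of its endpoints.

The two samples have the same $\Phi$. By Eq. (D1), $n_Q$ can therefore change only across a bad edge. By Eq. (D2), any given $j$ edges are all bad with probability at most $p^j$, where $p\to0$ as $K\to0$. Choose $K_0$ so that $p<1/8$ for $K\le K_0$. The dual graph has degrees at most $4$, so almost surely it contains no infinite bad path.

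For an integer $q$, consider the edges joining $\{n\le q\}$ to $\{n>q\}$. They are bad, and each face has an even number of them. In the dual graph they thus form an edge-disjoint union of finite cycles. Fix a reference arc $Q_0$. If $q$ separates $n_Q$ from $n_{Q_0}$, then one of these cycles encloses exactly one of $Q$ and $Q_0$.

Suppose that a cycle of length $j$ encloses a set of $m$ arcs. There are $2m$ edges leading from these arcs to their halves, and at most $m$ of those edges end inside the set. So $m\le j$.

Consequently, a cycle of length $j$ enclosing $Q$ crosses a fixed descending path from $Q$ within its first $j$ steps. There are at most $Cj4^j$ such cycles, and each lies within distance $Cj$ of $Q$.

It follows that all bad cycles enclosing $Q$ or $Q_0$ have length at most $j_0$, except on an event whose probability tends to zero as $j_0\to\infty$, uniformly in $Q$. Outside that event, $|n_Q-n_{Q_0}|$ is at most the sum of the jumps of $n$ over the edges within distance $Cj_0$ of $Q$ or $Q_0$. Each jump has bounded mean, by Eq. (D1). Hence the family $n_Q-n_{Q_0}$ is tight.

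Take $Q$ to be the arc of level $k$ containing $x=0$. The variable

$$\Xi_k=\sum_{n\le2^k}\sqrt{2K/n}\;(a_n-\tilde a_n)$$

differs from $2\pi(n_Q-n_{Q_0})$ by a tight family, so it is tight as well. On the other hand,

$$\mathbb E\,\Xi_k^2=4K\mu v_k,\qquad\mathbb E\,\Xi_k^4\le C(Kv_k)^2,\qquad v_k\to\infty.$$

If $\mu>0$, the Paley-Zygmund inequality contradicts tightness. Hence $\mu=0$. ∎
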